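# Fast Convergence of CFR⁺ in Games Perturbed by Rare Private Cards

Claude

*Autonomous unpublished manuscript*

## Abstract

CFR⁺ solves large poker games much faster than its $T^{-1/2}$ guarantee predicts. Its designers suggested that the tracking property of regret-matching⁺ is the reason. We prove a form of this explanation in a smoothed model. Take a two-player zero-sum extensive-form game. With a small fixed probability, deal each player one of $N$ private cards, each carrying random payoff bonuses. Our bounds hold with high probability over the deck, with constants that depend on the game and the perturbation, provided the first iteration has no exact ties.

For $T\le N^2$, regret-matching⁺ reaches exploitability $O(T^{-3/4}\log N)$. If the original game has a unique equilibrium, alternating updates improve this to $\mathrm{polylog}(N)/T$. The second result covers unmodified CFR⁺ when the original game is a matrix game. For sequential games it needs a large constant initial regret or a growth condition. In contrast, for matrix games with a unique, fully mixed equilibrium and $T\le N$, ordinary CFR does not beat $T^{-1/2}$, and its current strategy stays exploitable by a constant.

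## Introduction

Large games of imperfect information are usually solved by Counterfactual Regret Minimization (CFR) [Zinkevich *et al.*, 2007]. The variant CFR⁺ made it possible to essentially solve heads-up limit Texas hold'em [Bowling *et al.*, 2015]. Tammelin *et al.* [2015] analysed CFR⁺ and left three observations unexplained:

- It is far faster than CFR, although the two have the same bound.
- Its current strategy appears to converge in poker, while that of CFR does not.
- Its advantage is greater in large games than in matching pennies.

They also proved that regret-matching⁺ has low tracking regret, and offered this as a hint.

To our knowledge, the best general guarantee for CFR⁺ is still $O(T^{-1/2})$ [Burch *et al.*, 2019; Nguyen *et al.*, 2026]. Rates of $1/T$ are known for algorithms that change the update by adding predictions or extragradient steps [Farina *et al.*, 2023; Zhang *et al.*, 2025; Sullins and Kash, 2026; Nguyen *et al.*, 2026], and for alternating gradient descent-ascent [Nan *et al.*, 2026]. The current strategy of regret-matching⁺ converges in matrix games with a strict equilibrium, and numerically fails to converge in some others [Cai *et al.*, 2025].

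In this paper we keep the update and ask what private information does to it. With many private cards, some cards are always nearly indifferent between two actions. When the opponent's strategy oscillates, the tracking property forces these cards to respond. Every response is a small mistake against the equilibrium, and the regret bound limits the total of such mistakes. The oscillation must therefore die down, and the regrets grow more slowly. Under ordinary regret-matching, accumulated negative regret silences these cards and the oscillation continues. We turn this argument into polynomial improvements over $T^{-1/2}$, for arbitrarily rare cards.

Private payoff shocks are due to Harsanyi [1973], and are known to stabilize fictitious play [Hofbauer and Sandholm, 2002]. There, every player receives a shock and almost no type needs to mix. Here, the type without a card has nearly all of the probability, and still has to mix. Anagnostides and Sandholm [2024] give a smoothed analysis of other first-order methods by perturbing the payoff matrix. Our analysis of alternation uses a corrected energy of the kind introduced by Bailey *et al.* [2020] and Wibisono *et al.* [2022].

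## Background

Let $\Gamma$ be a finite two-player zero-sum game with perfect recall, called the *base game*. Every information set has at least two actions. In sequence form [von Stengel, 1996], $x(I,a)$ is the product of a player's own action probabilities up to and including action $a$ at $I$. We write $x_I=(x(I,a))_a$. Each player's strategies form a polytope, and up to a constant the first player receives
$$x^\top Ay+\langle b,x\rangle-\langle b',y\rangle .$$
Uniqueness of equilibrium always refers to sequence form. The exploitability $\mathrm{expl}(x,y)$ is half the duality gap. Norms are Euclidean.

### Counterfactual Regret Minimization

A player's gradient is $g=Ay+b$ or $g=-A^\top x+b'$. Given a behaviour strategy $\sigma$, the counterfactual values and regrets are
$$v(I,a)=g(I,a)+\sum_{J\text{ child of }(I,a)}\langle\sigma_J,v_J\rangle,\qquad r(I,a)=v(I,a)-\langle\sigma_I,v_I\rangle .$$
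If $x$ is the sequence form of $\sigma$, the CFR decomposition states that for every strategy $\hat x$,
$$\langle \hat x-x,g\rangle=\sum_I\langle\hat x_I,r_I\rangle. \tag{1}$$

Regret-matching⁺ stores $Q_I^{t+1}=(Q_I^t+r_I^t)^+$ and plays in proportion to $Q_I^t$, or uniformly if $Q^t_I=0$. Every entry starts at a value $\beta\ge0$. The standard choice is $\beta=0$.

With *simultaneous* updates, both players update against $(x^t,y^t)$, and we average these profiles over $0\le t<T$. With *alternating* updates, the second player updates against $x^{t+1}$, and we average $(x^{t+1},y^t)$, following Burch *et al.* [2019]. The weights may be uniform or linear. CFR⁺ uses alternation and linear weights.

### Private Cards

Each player has types $0,1,\dots,N$, with probabilities $p_0=1-\varepsilon$ and $p_i=\varepsilon/N$. The types $i\ge1$ are *cards*. The players' types are independent and private.

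Type $i$ has its linear payoff term increased by a bonus vector $\theta_i$, with $\theta_0=0$. The coordinates of the other bonus vectors are independent and uniform on $[-B,B]$. This *deck* is drawn once and is common knowledge. With $X=\sum_ip_ix_i$ and $Y=\sum_jp_jy_j$, the payoff is
$$X^\top AY+\sum_ip_i\langle b+\theta_i,x_i\rangle-\sum_jp_j\langle b'+\theta'_j,y_j\rangle .$$

This is a finite extensive-form game with perfect recall. If $\Gamma$ is a matrix game, a bonus is simply a payment for one's own action. In general, any linear term can be realized by a hidden chance branch in which the opponent is replaced by uniformly random play. In that branch, action $a$ at $I$ pays its bonus divided by the probability that chance and the random opponent lead to $I$.

We measure each type's values conditionally on that type. When $\beta=0$, this rescaling does not change the iterates. Let $\rho_T$ be the largest norm $\|Q_I^t\|$ over all types, information sets and $t\le T$.

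## Why Tracking Helps

The three theorems share the following assumptions.

- If $\beta=0$, then $\Gamma$ has *no initial ties*. This means that in the first iteration on $\Gamma$, no information set has equal values for all of its actions.
- $B$ is large enough in terms of $\Gamma$, then $\varepsilon>0$ is small enough, and then $N$ is large enough.

Each conclusion holds with probability $1-O(1/N)$ over the deck. Constants may depend on $\Gamma,\beta,B$ and $\varepsilon$, but not on $N$ or $T$. Exploitability is measured in the game with cards. All proofs are in the final section.

**Theorem 1** *Run regret-matching⁺ at every information set, with simultaneous or alternating updates. For all $T\le N^2$, we have $\rho_T=O(T^{1/4}\log N)$, the average strategy has exploitability $O(T^{-3/4}\log N)$, and*
$$\sum_{t<T}\mathrm{expl}(x^t,y^t)^2=O(\sqrt T\log^2N).$$

Theorem 1 assumes nothing about the equilibria of $\Gamma$. Our main result shows that, when the equilibrium is unique, alternation can remove the remaining power of $T$ from the regret.

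**Theorem 2** *Suppose that $\Gamma$ has a unique equilibrium and that one of the following holds.*

*(i) $\beta=0$ and $\Gamma$ is a matrix game.*

*(ii) $\beta=0$, and when CFR⁺ is run on $\Gamma$ itself, $\|Q_I^t\|\to\infty$ at every information set where the first player's equilibrium strategy mixes.*

*(iii) $\beta$ is at least a constant that depends on $\Gamma$ and $B$.*

*Then for all $T\le N^2$, CFR⁺ has $\rho_T\le\log^{100}N$, its average strategy has exploitability $O(\log^{100}N/T)$, and*
$$\sum_{t<T}\mathrm{expl}(x^t,y^t)^2=O(\log^{200}N).$$

We have not tried to optimize the exponent. The last bound says that only $\mathrm{polylog}(N)/\eta^2$ of the first $N^2$ current strategies are exploitable by more than $\eta$.

Uniqueness and the absence of initial ties hold for almost every matrix game. They also hold for every game tree, every $A$, and almost every $(b,b')$. Indeed, the value is convex in $b$ and concave in $b'$, and the optimal strategies are unique wherever it is differentiable. Initial ties lie on hyperplanes. Thus case (iii) applies to an arbitrarily small perturbation of any game.

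The cards do not have this effect on ordinary CFR.

**Theorem 3** *Let $\Gamma$ be a matrix game with a unique, fully mixed equilibrium. Run CFR with regret-matching, zero initial regrets, simultaneous updates and uniform averaging. There is $c>0$ such that $\mathrm{expl}(x^t,y^t)\ge c$ for all $1\le t\le N$. Moreover, for every sufficiently large $T\le N$, there is $t\in[\sqrt T,T]$ at which the average strategy has exploitability at least $c/\sqrt t$.*

With simultaneous updates and uniform weights, the algorithms in Theorems 1 and 3 differ only in whether negative regret is forgotten. All three theorems apply when $\Gamma$ is the skewed matching pennies game of Tammelin *et al.* [2015].

## Conclusion

In games with rare private cards, forgetting negative regret gives a polynomial speedup. Under the conditions of Theorem 2, CFR⁺ converges at rate $1/T$, up to logarithms, for a number of iterations quadratic in the size of the deck. This proves a version of the proposed link between tracking and speed.

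The results are asymptotic, and we do not claim that hold'em satisfies the model. Two questions remain open. One is whether Theorem 2 holds for all sequential games with a unique equilibrium when $\beta=0$. The other is whether ordinary regret-matching remains slow with alternating updates.

## Proofs

Write $\Lambda=\log N$ and $q_I=\|Q_I\|$. The letters $C,c$ denote positive constants that do **not** depend on $\varepsilon$. The symbols $\lesssim$, $O$ and $o$ allow dependence on $\varepsilon$, and $o$ refers to $N\to\infty$. Sums over types include both players unless the context specifies one. We use the first player's notation for statements that apply to both. Throughout, $T\le N^2$, and $\rho\ge1$ is an upper bound on $\rho_T$.

**Lemma 1** *At one information set, let $Q\neq0$ and $Q'=(Q+r)^+$, with norms $q,q'$ and strategies $\sigma,\sigma'$.*

*(a) $q'^2-q^2\ge\|Q'-Q\|^2$, $\ \langle Q',r\rangle\ge0$, and $\|\sigma'-\sigma\|^2\le C\log(q'/q)$.*

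*(b) For every vector $\mu\ge0$,*
$$q'^2+2\langle\mu,Q'\rangle\le q^2+2\langle\mu,Q\rangle+\|r+\mu\|^2 .$$

*(c) Split the actions into good and bad ones. Let $\tilde\sigma$ be $\sigma$ conditioned on the good actions, or any good action if they have probability zero. Put $z=\langle\tilde\sigma,r\rangle$. Over any interval with final norm $q_{\rm end}$,*
$$\sum z^+\le q_{\rm end}+C\sum z^- .$$
*If every good value exceeds every bad value by at least $\gamma>0$ throughout the interval, then the bad entries of $Q$ all vanish within $1+2q_{\rm end}/\gamma$ updates. Once they all vanish, they stay zero for the rest of the interval.*

Part (a) collects known properties [Burch *et al.*, 2019; Farina *et al.*, 2023; Zhang *et al.*, 2025]. Taking $\mu=0$ in (b) gives the usual bound $\rho_T\lesssim\sqrt T$.

**Proof** We have $\langle Q,Q'-Q\rangle\ge\langle Q,r\rangle=0$ and $\langle Q',r\rangle=\langle Q',Q'-Q\rangle$. These give the first two claims in (a). The third follows from $\|\sigma'-\sigma\|\le C\|Q'-Q\|/q'$ and $1-s\le\log(1/s)$.

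For (b), sum the coordinatewise inequality $Q'^2+2\mu Q'\le(Q+r+\mu)^2$ and use $\langle Q,r\rangle=0$.

For (c), take the inner product with $\tilde\sigma/\|\tilde\sigma\|$. This shows that the norm of the good part of $Q$ increases by at least $z/\|\tilde\sigma\|$, which gives the first claim.

Now $z$ is the probability of the bad actions times the difference between the conditional mean values of the two groups. Under the gap assumption, $z\ge0$, so $\sum z\le q_{\rm end}$. Every bad action has regret at most $z-\gamma$, so the largest bad entry reaches zero in the stated time. After that, $z=0$. □

Fix an equilibrium of the game with cards. Let $x_i^*$ and $g_i^*$ be its strategies and gradients, and let $X^*,Y^*$ be its aggregates. Let $v_i^*$ be the best-response counterfactual values for $g_i^*$. Define the *margins* and the *loss* by
$$\mu_i(I,a)=\max_{a'}v_i^*(I,a')-v_i^*(I,a),\qquad \lambda_i(x)=\langle g_i^*,x_i^*-x\rangle=\langle\mu_i,x\rangle .$$
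Let $m_i$ be the minimum, over information sets, of the second smallest margin there. If $m_i>0$, then $x_i^*$ is pure and
$$\|x-x_i^*\|\le C\lambda_i(x)/m_i. \tag{2}$$

In iteration $t$, all types of a player see the same deviation from their equilibrium gradients. Let $h_t$ and $h_t'$ be these deviations, projected onto the direction spaces of the two polytopes. The projection changes no difference of action values, so we may take the gradient of type $i$ to be $g_i^*+h_t$. Put
$$d_t=\|(h_t,h_t')\|,\qquad V_t=\sum_ip_i\|x_i^{t+1}-x_i^t\|^2,$$
$$D_t=\sum_ip_i\lambda_i(x_i^t),\qquad D_t^u=\sum_{i\ge1,\ m_i\ge u}p_i\lambda_i(x_i^t).$$

**Lemma 2** *There are $\delta=O(\Lambda/N)$, a constant $t_1\ge1$, and for each player a fixed finite symmetric set $\mathcal W$ spanning its direction space, such that the following hold with probability $1-O(1/N)$.*

*(a) For $u\ge\delta$, the cards with $m_i\le u$ have total probability at most $C\varepsilon u$.*

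*(b) After the first iteration, every $q_I$ is at least $N^{-3}$. For type $0$, it is at least a constant $q_{\min}>0$ independent of $\varepsilon$.*

*(c) For $w\in\mathcal W$ and $u\in[\delta,1/2]$, cards of total probability $\gtrsim u$ are probes. From iteration $t_1$ on, a probe uses two actions at one information set, plays to reach that set, and plays a fixed best action everywhere else. The worse of the two actions has margin $m_i\in[u,2u]$. Its value minus that of the better action is $\langle h_t,w\rangle-m_i$.*

**Proof** We use the relative Vapnik–Chervonenkis inequality [Vapnik, 1998]. For a class of fixed VC dimension, with probability $1-O(1/N)$, every set of probability $P$ has empirical frequency between $P/2-O(\Lambda/N)$ and $2P+O(\Lambda/N)$. Apply it to polytopes with a bounded number of facets. The bound is uniform, so the polytopes may depend on the equilibrium.

If $m_i\le u$, then $|\langle g_0^*+\theta_i,x-x'\rangle|\le u$ for two distinct pure strategies $x,x'$. These slabs have total probability at most $Cu$, which proves (a).

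Part (b) is immediate if $\beta>0$. Otherwise, $q_I^1$ is at least a constant times the difference of any two initial action values. For a card, this difference has bounded density given the other bonus coordinates and the opponent's deck, so a union bound applies. For type $0$, the initial values are within $C\varepsilon$ of those in $\Gamma$.

For (c), fix a default action at each information set. Take a set $I$ and a non-default action $a$ there. Consider the two pure strategies that play to $I$, choose $a$ or the default at $I$, and otherwise use defaults. Their differences, over all $(I,a)$, span the direction space. Let $\mathcal W$ consist of these differences and their negatives.

For a given pair, call an action allowed if either strategy prescribes it. Give the other actions bonuses in $[-B,-B+1]$. Give allowed actions other than $a$ bonuses in $[-1,1]$. Choose the bonus of $a$ so that the equilibrium value difference at $I$ has the desired sign and a magnitude in $[u,2u]$. This bonus is bounded independently of $B$. These conditions define a polytope of probability at least $cu$.

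Suppose that only allowed actions are played below some information set. Since $B$ is large, the allowed actions at that set beat the others by at least $1$. Apply Lemma 1(c) from the leaves upward, using $q_I^t\lesssim\sqrt t$. All other actions disappear within a constant number of iterations. □

We assume the conclusions of Lemma 2 from now on.

**Lemma 3** *For regret-matching⁺ with either update order,*
$$\sum_{t<T}V_t\lesssim\Lambda,\qquad \sum_{t<T}D_t\lesssim\rho,\qquad \rho_T^2\lesssim\rho+\sum_{t<T}d_t^2 .$$
*The average strategy has exploitability $O(\rho/T)$, and $\mathrm{expl}(x^t,y^t)^2\lesssim d_t^2+V_t+D_t$.*

**Proof** The first bound follows from Lemmas 1(a) and 2(b).

Apply (1) with the equilibrium as comparator. For simultaneous updates, $\sum_ip_i\langle x_i^*,r_i^t\rangle=D_t$. For alternating updates, the first player's losses are evaluated at $x^{t+1}$, and that player's payoff improvement is added. The improvement is nonnegative by (1) and Lemma 1(a). In both cases, telescoping gives
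$$\sum_{t<T}\Big(D_t+\sum_ip_i\langle x_i^*,Q_i^{t+1}-Q_i^t-r_i^t\rangle\Big)\lesssim\rho, \tag{3}$$
and every term is nonnegative.

For the third bound, fix a type and write $k_I^t=\langle\sigma_I^t,\mu_I\rangle$. The values at $I$ differ from $v^*$ by at most
$$f_t=C\Big(d_t+\sum_{J\text{ below }I}k_J^t\Big).$$
Sort the margins at $I$, and split the actions at a gap of size $\gamma$ between consecutive margins. Let $s_t$ be the probability of the actions above the gap. In Lemma 1(c), $z_t\ge\gamma s_t/2$ when $f_t\le\gamma/4$. Otherwise $z_t^-\le2f_t$ and $\gamma s_t\le4f_t$. Multiplying the resulting bound by $\gamma$ gives
$$\sum_t\gamma^2s_t\lesssim\rho+\sum_tf_t^2 .$$
Since $k_I^t$ is the sum of $\gamma s_t$ over the gaps, induction from the leaves gives $\sum_t(k_I^t)^2\lesssim\rho+\sum_td_t^2$. Finally, $\|r_I^t+\mu_I\|\le C(f_t+k_I^t)$, so Lemma 1(b) gives the third bound.

For nondecreasing weights $a_t\ge0$, we have $\sum_{t<T}a_tr^t\le a_{T-1}Q^T$. With (1) and the nonnegative improvement, this bounds the exploitability of the average.

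A best response gains at most $C\|h_t\|$ over $x^*$ against $y^t$. The payoff of $x^*$ exceeds the game value by the second player's loss. The same holds with the players exchanged, with an extra $C\sqrt{V_t}$ under alternation. Since $D_t$ is bounded, the last claim follows. □

The next lemma is where tracking enters.

**Lemma 4** *Let $1\le\ell\le\rho$ be an integer. Let $\mathcal J\subseteq[t_1,T)$ be an interval of at least $2\ell$ iterations, and let $u_t\ge\delta$ for $t\in\mathcal J$. Put $\bar u_t=\max\{u_s:s\in\mathcal J,\ t\le s\le t+\ell\}$. Then*
$$\sum_{t\in\mathcal J}d_t^2\lesssim\sum_{t\in\mathcal J}\Big(\bar u_t^2+\frac\rho\ell\,\frac{D_t^{u_t}}{u_t}+\ell^2V_t\Big).$$

**Proof** Suppose $[t,t+\ell]\subseteq\mathcal J$. Let $\bar h_t=\ell^{-1}\sum_{s=t}^{t+\ell-1}h_s$. Choose $w\in\mathcal W$ with $\eta:=\langle\bar h_t,w\rangle\ge c\|\bar h_t\|$. Let $C'\ge2$ bound all $|\langle h_s,w\rangle|$, and put $u=\eta/(2C')$. If $u<\bar u_t$, then $\|\bar h_t\|\lesssim\bar u_t$.

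Otherwise, consider a probe for $(w,u)$, and let $\pi_s$ be the probability of its worse action. The regret of that action is $(1-\pi_s)(\langle h_s,w\rangle-m_i)$. The regret accumulated over any interval is at most the final stored value. This is the tracking property of Tammelin *et al.* [2015]. The stored value is at most $C\rho\,\pi_{t+\ell}$, so
$$\frac\eta2\le\eta-m_i\le C\frac\rho\ell\,\pi_{t+\ell}+\frac C\ell\sum_{s=t}^{t+\ell-1}\pi_s .$$

Sum over the probes with weights $p_i$. Their total weight is $\gtrsim\eta$. Each has loss $m_i\pi_s$, with $m_i\ge u\ge u_s$. In either case, therefore,
$$\|\bar h_t\|^2\lesssim\bar u_t^2+\frac\rho\ell\frac{D_{t+\ell}^{u_{t+\ell}}}{u_{t+\ell}}+\frac1\ell\sum_{s=t}^{t+\ell-1}\frac{D_s^{u_s}}{u_s}.$$

Sum this over $t$. Compare each $h_t$ with $\bar h_t$, or with $\bar h_{t-\ell}$ near the end of $\mathcal J$. By Cauchy–Schwarz, the squared differences sum to at most $C\ell^2\sum_{\mathcal J}V_t$. The same argument applies to $h'$. □

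**Proof of Theorem 1** Bounded $T$ is trivial. Otherwise take
$$\rho=\max\{\rho_T,\Lambda T^{1/4}\},\qquad \ell=\lceil\rho/\Lambda\rceil\lesssim\sqrt T,\qquad u_t=\delta+\Lambda^{1/2}T^{-1/4}.$$
Lemmas 3 and 4 give
$$\sum_{t<T}d_t^2\lesssim1+T\delta^2+\Lambda\sqrt T+\Lambda^{1/2}\rho T^{1/4}+\rho^2/\Lambda=o(\rho^2).$$
By Lemma 3, $\rho_T=o(\rho)$, so $\rho=\Lambda T^{1/4}$. The remaining claims also follow from Lemma 3. □

For Theorem 2, we need to know which actions can still be in use. Fix constants $\gamma_I$, chosen below, and a *resolution* $\zeta>0$. At $I$, sort the margins, and call the actions before the first gap larger than $\gamma_I\zeta$ good. The state is *locked at $\zeta$* if, for every type and information set, $Q_I$ is supported on the good actions. A lock at $\zeta$ implies a lock at every larger resolution.

**Lemma 5** *The constants $\gamma_I$ can be chosen so that updates with gradient deviation at most $\zeta$ preserve a lock at $\zeta$, and create one within $C(1+\rho/\zeta)$ iterations. During such an update from a locked state, each $Q_I$ changes by at most $C\zeta$. Cards with $m_i>C\zeta$ play $x_i^*$ and do not change their stored values.*

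**Proof** Good margins are at most $C\gamma_I\zeta$. If the sets below $I$ are locked, the values at $I$ are within $C\zeta(1+\sum_{J\text{ below }I}\gamma_J)$ of $v^*$. Choose the $\gamma_I$ from the leaves upward so that this is at most $\gamma_I\zeta/4$, and apply Lemma 1(c).

In a locked state, good actions have regrets of size at most $C\zeta$. If $m_i>C\zeta$, there is only one good action at each set, and its regret is zero. □

From now on, $\Gamma$ has a unique equilibrium. Let $F,F'$ be the smallest faces of the two polytopes that contain it. Let $\Pi_F$ be the projection onto the direction space of $F$.

**Lemma 6** *Fix arbitrary strategies for all cards. The remaining game between the two types $0$ has a unique equilibrium. It is an affine, $C$-Lipschitz function of the cards' contributions to $(X,Y)$. It lies within $C\varepsilon$ of the equilibrium of $\Gamma$, and its best-response faces are exactly $F,F'$. Moreover, for any profile,*
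$$\|y_0-y_0^*\|\le C\big(\|\Pi_FA(Y-Y^*)\|+\lambda_0(y_0)+M\big),\qquad M=\sum_{i\ge1}p_i\|x_i-x_i^*\|, \tag{4}$$
*and likewise with the players exchanged.*

**Proof** Every solvable linear program has a strictly complementary primal-dual solution [Goldman and Tucker, 1956]. Together with uniqueness, this shows that $F,F'$ are the best-response faces at the equilibrium of $\Gamma$.

The pairing defined by $A$ between their direction spaces is nondegenerate. Otherwise, a small move along a null direction would give a second equilibrium.

After rescaling, the fixed cards change $(b,b')$ by at most $C\varepsilon$. The indifference equations on $F\times F'$ therefore have a unique solution, affine in this change. For small $\varepsilon$, it is in the relative interior of $F\times F'$, and all other vertices remain strictly worse. It is thus an equilibrium, and exchangeability of equilibria shows that it is unique.

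Finally, $y_0$ is within $C\lambda_0(y_0)$ of $F'$, so nondegeneracy gives (4). □

At time $t$, (2) and Lemma 2(a) give
$$M\lesssim u+D_t^u/u\qquad\text{for every }u\ge\delta. \tag{5}$$

We now define an energy relative to a moving comparator. Given a threshold $\tau\ge\delta$, call a card *light* if $m_i<\tau$, and *heavy* otherwise. In the comparator at time $t$:

- light cards play their current strategies;
- heavy cards play $x_i^*$;
- the types $0$ play the resulting equilibrium from Lemma 6.

The comparator's aggregates and gradients are within $C\varepsilon\tau$ of their equilibrium values. Define
$$E_t^\tau=\sum_{i\text{ heavy or }0}p_i\sum_I\big(\|\hat x_{i,I}\|\,q_{i,I}-\langle\hat x_{i,I},Q_{i,I}\rangle\big),\qquad H_t^\tau=E_t^\tau+\tfrac12\xi_t^\top A\upsilon_t .$$
Here $\hat x$ is the comparator, and $\xi_t,\upsilon_t$ are the two players' current aggregates minus the comparator's. Each term of $E$ is nonnegative. When $\hat x_I\neq0$, the term equals
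$$\tfrac12\|\hat x_I\|\,q_I\,\big\|\hat x_I/\|\hat x_I\|-Q_I/q_I\big\|^2. \tag{6}$$

Suppose the state is locked at a sufficiently small constant resolution. Then the types $0$ play in $F\times F'$, and we have three estimates.

- The energy $E_0$ of a type $0$ satisfies $c\,\underline q\,\|x_0-\hat x_0\|^2\le E_0\le C\rho\|x_0-\hat x_0\|^2$, by (6). Here $\underline q$ is its smallest norm at an information set where the equilibrium mixes.
- Moving its comparator by $\omega$ changes $E_0$ by at most $C(\sqrt{\rho E_0}\,\omega+\rho\omega^2)$, again by (6).
- A heavy card has a pure comparator, so its energy is at most $C\rho\|x_i-x_i^*\|$.

Combining these with (2), (4) and (5) gives
$$E_t^\tau+|\xi_t^\top A\upsilon_t|\lesssim\rho\big(d_t^2+V_t+\tau^2+D_t^\tau/\tau\big). \tag{7}$$

For the rest of the proof of Theorem 2, take $T=N^2$ and $\rho=\max\{\rho_T,\Lambda^{100}\}\lesssim N$. We choose large constants $C_1,G,C_0$, then a small constant $c_0$, and finally $\varepsilon$. Put $K=C_1\sqrt\rho$.

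The *levels* are the numbers $\varphi=G^{-k}c_0/\sqrt\rho$, for $k\ge0$, such that $\tau(\varphi):=\varphi\Lambda^{-15}$ is at least $G\delta$. There are $O(\Lambda)$ levels, and the smallest is $O(\Lambda^{16}/N)$. A state is *at level $\varphi$* if
$$E^{\tau(\varphi)}\le\rho\varphi^2\quad\text{and the state is locked at }GK\varphi .$$

We also use the following condition on the two types $0$. It persists once it holds.
$$q_Iq_J\ge C_0\ \text{ whenever the first player's equilibrium strategy mixes at }I\text{ and the second's at }J. \tag{8}$$

A *phase* starts from a state at level $\varphi$, at a time at least $t_1$ when (8) holds. It lasts at most $L=\lceil\Lambda^{17}\rho/\varphi\rceil$ iterations. With $\tau=\tau(\varphi)$, it has three budgets.

1. The total growth of the norms $q_I$ of the types $0$ is at most $\sqrt\rho\,\varphi/\Lambda$.
2. The $p_i$-weighted total growth of the norms of cards with $m_i\le CGK\varphi$ is at most $\rho\varphi^2/\Lambda$. Here $C$ is the constant in Lemma 5.
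3. The sum over the phase of $V_t+\tau^{-1}\sum_{i\text{ light}}p_i\|x_i^{t+1}-x_i^t\|^2$ is at most $\Lambda^{28}/L$.

The phase is *interrupted* immediately after the first iteration that exceeds a budget. Otherwise, it is *completed* after $L$ iterations.

**Lemma 7** *Every phase satisfies $\sum_tD_t^\tau\lesssim\rho\varphi^2$. A completed phase ends in a state at level $\varphi/G$. An interrupted phase ends in a state at level $G\varphi$, unless $\varphi$ is the top level.*

**Proof** We first bound one iteration, then derive an energy inequality, and then apply it at two thresholds.

*One iteration.* Suppose $E_t^\tau\le2\rho\varphi^2$ and the state is locked at $GK\varphi$. The types $0$ are within $C\sqrt\rho\,\varphi$ of equilibrium. By Lemmas 2(a) and 5, the cards add at most $C\varepsilon GK\varphi$ to the aggregate deviation.

For small $\varepsilon$, the first player's gradient deviation is thus at most $C\sqrt\rho\,\varphi$. Its locks persist. Its type $0$ moves by at most $C\sqrt\rho\,\varphi$, because $q_I\ge q_{\min}$. The same argument then applies to the second player. Choose $C_1$ so that $d_t$ and all these distances are at most $K\varphi$. For small $c_0$, both types $0$ retain their equilibrium supports.

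A term (6) for type $0$ is comparable to $\|Q_I^\perp\|^2/q_I$, where $\perp$ denotes the component orthogonal to $\hat x_I$. So the new energy of the types $0$ is at most $CK^2\varphi^2$. The heavy cards gain at most $C\varepsilon(GK\varphi)^2$. Moving the comparator by $O(\tau)$ adds $o(\rho\varphi^2)$. When $\varepsilon G^2\le1$, we obtain
$$E_{t+1}^\tau\le C_2\rho\varphi^2, \tag{9}$$
where $C_2$ does not depend on $G$. Choose $G\ge2\sqrt{C_2}+2$.

Raising the threshold to $G\tau$ removes nonnegative terms and moves the comparator by $O(\tau)$. Hence (9) places the new state at level $G\varphi$.

Now let $\tau'$ be either $\tau$ or $\tau/G$. At times $t$ and $t+1$, the types $0$ have energy at most $CC_2\rho\varphi^2$ for either threshold. Thus
$$|\xi^\top A\upsilon|\le C\Big(\sqrt{C_2\rho/\underline q}+\varepsilon GK\Big)\Big(\sqrt{C_2\rho/\underline q'}+\varepsilon GK\Big)\varphi^2\le\frac{\rho\varphi^2}{2G^2}. \tag{10}$$
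The last inequality uses (8), with $C_0$ large and $\varepsilon$ small.

*The energy inequality.* Hold the comparator fixed during iteration $t$. By (1) and $Q^{t+1}-Q^t\ge r^t$, one type's energy increases by at most
$$\Big\langle\frac{x^t+x^{t+1}}2-\hat x,\,g^t\Big\rangle+\sum_I\Big(\|\hat x_I\|\,\Delta q_I-\tfrac12\langle x_I^{t+1},r_I^t\rangle\Big), \tag{11}$$
where $\Delta q_I=q_I^{t+1}-q_I^t$.

For a heavy card, the second term is at most $\sum_I\Delta q_I$, by Lemma 1(a). For type $0$, sets outside its equilibrium reach contribute nothing. At the other sets, no positive entry is clipped, so
$$\tfrac12\langle x_I^{t+1},r_I^t\rangle=\|x_I^{t+1}\|\Big(1-\frac{\Delta q_I}{2q_I^{t+1}}\Big)\Delta q_I .$$
Since $\|\hat x-x^{t+1}\|$ and $\Delta q_I$ are $O(K\varphi)$, its second term in (11) is $O(K\varphi)\sum_I\Delta q_I$.

In the first term of (11), split $g^t$ into the comparator's gradient and a remainder. The comparator's gradient contributes zero for type $0$. For a heavy card, it contributes at most $-(\lambda_i(x_i^t)+\lambda_i(x_i^{t+1}))/4$. This follows from (2), because that gradient is within $C\varepsilon\tau'$ of $g_i^*$.

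Let $\xi^+,\upsilon^+$ be the new aggregate deviations of the heavy cards and the types $0$ from the fixed comparator. Let $Z$ be the change in the aggregate of the first player's light cards. Because the updates alternate, the remainders sum to
$$\tfrac12(\xi+\xi^+)^\top A\upsilon-\tfrac12(\xi^++Z)^\top A(\upsilon+\upsilon^+)
=\tfrac12\xi^\top A\upsilon-\tfrac12(\xi^+)^\top A\upsilon^+-\tfrac12Z^\top A(\upsilon+\upsilon^+).$$
The first two terms on the right cancel the change in the correction term of $H$.

Put $\omega_t=\sum_{i\ge1,\,m_i<\tau}p_i\|x_i^{t+1}-x_i^t\|$. The term containing $Z$ is $O(K\varphi\,\omega_t)$. Advancing the comparator moves the types $0$ by $O(\omega_t)$, which costs $O(\rho\varphi\,\omega_t)$. By Cauchy–Schwarz, Lemma 2(a) and the third budget,
$$\sum_t\omega_t\lesssim\tau\Lambda^{14}=\varphi/\Lambda .$$

The first two budgets control the norm growth in (11). As long as the budgets hold, we therefore have, for both thresholds,
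$$H_{t+1}^{\tau'}\le H_t^{\tau'}-\tfrac14\big(D_t^{\tau'}+D_{t+1}^{\tau'}\big)+a_t,\qquad a_t\ge0,\qquad\sum_ta_t=o(\rho\varphi^2). \tag{12}$$

*The threshold $\tau$.* Equations (10) and (12) show inductively that $E_t^\tau\le2\rho\varphi^2$ until the phase is interrupted. This justifies the one-iteration estimates throughout, including the interrupting iteration. The claim about interrupted phases follows.

Summing (12) bounds $\sum_tD_t^\tau$. For the interrupting iteration, the lock gives $D_t^\tau\lesssim(GK\varphi)^2\lesssim\rho\varphi^2$ directly.

*The threshold $\tau'=\tau/G$.* Suppose the phase is completed. Substituting (7) into (12) gives, for a constant $c'>0$,
$$H_{t+1}^{\tau'}\le(1-c'\tau/\rho)H_t^{\tau'}+O\big(\tau(d_t^2+V_t+\tau^2)\big)+a_t .$$
Apply Lemma 4 to the phase, with $\ell=\lceil\rho/\Lambda\rceil$ and $u_t=\varphi\Lambda^{-5}$. It gives
$$\tau\sum_t(d_t^2+V_t+\tau^2)\lesssim\tau\big(\Lambda^7\rho\varphi+\ell^2\Lambda^{28}/L\big)\lesssim\Lambda^{-6}\rho\varphi^2 .$$
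Initially $H^{\tau'}\lesssim\rho$, and $L\tau/\rho\ge\Lambda^2$. Since $\varphi\ge1/N$, the final value of $H^{\tau'}$ is at most $o(\rho\varphi^2)$. By (10), the final value of $E^{\tau'}$ is at most $\rho\varphi^2/G^2$.

Finally, $d_t\le K\varphi$ for all $L$ iterations. Lemma 5 gives a lock at $K\varphi=GK(\varphi/G)$, so the state is at level $\varphi/G$. □

Call a block of $\lceil\Lambda\rho\rceil$ iterations after $t_1$ *calm* if $\sum D_t\le\rho^{-0.8}$ and $\sum V_t\le\rho^{-1.6}$ over the block.

**Lemma 8** *Every calm block contains a state at the top level. Any collection of disjoint blocks contains $O(\rho^{1.8})$ that are not calm.*

**Proof** The second claim follows from Lemma 3.

For the first, apply Lemma 4 with $\ell=\lceil\rho^{0.75}\rceil$ and $u_t=\rho^{-0.52}\ge\delta$. Over the block,
$$\sum d_t^2\lesssim\Lambda\rho^{-0.04}+\rho^{-0.03}+\rho^{-0.1}=o(1).$$
The top level $\varphi=c_0/\sqrt\rho$ requires a lock at a constant resolution. Lemma 5 provides it throughout the second half of the block. At some time in that half, $d_t^2+V_t=o(1/\rho)$ and $D_t\lesssim\rho^{-1.8}$. Then (7) gives $E_t^\tau=o(1)$, which is less than $\rho\varphi^2=c_0^2$. □

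**Proof of Theorem 2** Let $t_0$ be the first time at least $t_1$ at which (8) holds, or $T$ if there is none. We first show that
$$\sum_{t<t_0}d_t^2\lesssim\rho. \tag{13}$$

In case (iii), take $q_{\min}=1$ and $\beta\ge\sqrt{C_0}$, so that $t_0=t_1$.

In case (ii), the run on $\Gamma$ satisfies (8) strictly after finitely many iterations. The cards perturb the gradients of the types $0$ by at most $C\varepsilon$. Updates are continuous once the norms are bounded below. For small $\varepsilon$, the time $t_0$ is therefore bounded.

In case (i), each type has one information set. Before (8) holds, both norms of the types $0$ are at most $C_0/q_{\min}$. Lemma 1(a) gives $\sum_{t<t_0}\|Q^{t+1}-Q^t\|^2\lesssim1$ for these types. By (3), the clipping on their equilibrium supports sums to $O(\rho)$.

On a support, differences of regrets equal differences of $h_t$. Hence $\sum_{t<t_0}\|\Pi_Fh_t\|^2\lesssim\rho$, and likewise for $h'$. Equation (5) gives $M^2\lesssim\delta^2+D_t$. Now (4) proves (13), since $T\delta^2\lesssim\Lambda^2$.

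*Dividing the run.* Starting at $t_0$, search through consecutive blocks until one is calm. Start a top-level phase at the state given by Lemma 8. After a completed phase, move down one level. After an interrupted phase, move up one level, or resume searching if the phase was at the top.

At the bottom level, a completed phase is followed by another at the same level. This is allowed because raising the threshold adds only $o(\rho\varphi^2)$ to the energy.

*Counting phases.* Fix a level $\varphi$. Over the whole run, the three budgeted quantities total $O(\rho)$, $O(\rho^{3/2}\varphi)$ and $O(\Lambda)$. This follows from Lemmas 1(a) and 2. The number of interrupted phases at this level is therefore
$$O\big((\Lambda\sqrt\rho+\Lambda^{-10}\rho)/\varphi\big). \tag{14}$$
Except at the bottom, the number of completed phases at a level is at most one more than the number of interrupted phases at the next lower level. So (14) bounds these as well. At the bottom, there are at most $T/L$ completed phases.

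By (14), there are $O(\rho^{3/2})$ searches. By Lemma 8, they occupy $O(\Lambda\rho^{2.8})$ iterations in total.

*Summing.* Apply Lemma 4 to $[t_0,T)$ with $\ell=\lceil\rho/\Lambda\rceil$. If this interval is too short for the lemma, it contributes only $O(\ell)$ to $\sum d_t^2$. Take $u_t=\varphi\Lambda^{-5}$ during a phase at level $\varphi$, and $u_t=\rho^{-1/2}$ during a search.

Passing from $u_t$ to $\bar u_t$ extends each phase or search by at most $\ell$ iterations. By Lemma 7, one phase contributes
$$\lesssim(L+\ell)\varphi^2\Lambda^{-10}+\Lambda^6\rho\varphi\lesssim\Lambda^7\rho\varphi .$$
The total contributions are as follows.

| Source | Contribution, up to a constant |
|---|---|
| Phases counted by (14), over all levels | $\Lambda^9\rho^{3/2}+\rho^2/\Lambda^2$ |
| Completed phases at the bottom level | $T\Lambda^{-10}\varphi^2\lesssim\Lambda^{22}$ |
| Searches | $\Lambda\rho^{1.8}+\Lambda\rho^{3/2}$ |
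| The term $\ell^2\sum V_t$ | $\rho^2/\Lambda$ |

Since $\rho\ge\Lambda^{100}$, these bounds and (13) give $\sum_{t<T}d_t^2=o(\rho^2)$. Lemma 3 then gives $\rho_T=o(\rho)$, which forces $\rho=\Lambda^{100}$. The exploitability bounds for every horizon up to $N^2$ follow from Lemma 3. □

**Proof of Theorem 3** Let $R_i^t$ be the unclipped regret vector of type $i$. Let $q_t,q_t'$ be the norms of the positive parts for the two types $0$. Regret-matching guarantees $\|(R_i^t)^+\|\le C\sqrt t$. It also satisfies
$$\langle R^+,(R+r)^+-R^+\rangle\ge\langle R^+,r\rangle=0 .$$
So the norm and movement bounds in Lemma 1(a) still hold, as do Lemmas 2(a), 2(b) and 6. All constants below are independent of $\varepsilon$.

Simultaneous updates give
$$\sum_ip_i\langle x_i^*,R_i^t\rangle=\sum_{s<t}D_s\ge0. \tag{15}$$
The equilibrium strategies of the types $0$ are fully mixed, so (15) bounds their negative regrets by $C\sqrt t$ as well. Differences of their regrets equal differences of $\sum_{s<t}h_s$. Thus $\|\sum_{s<t}h_s\|\le C\sqrt t$, and likewise for $h'$.

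Comparing any action of a card with one of zero margin now gives
$$R_i^t(a)\le C\sqrt t-t\mu_i(a).$$
Actions with margin above $C/\sqrt t$ are therefore not played. For $1\le t\le N$, Lemma 2(a) gives $D_t\le C\varepsilon/t$, and also $D_0\le C\varepsilon$.

A card with $m_i>C/\sqrt t$ has its only positive regret on its best action, so $\langle x_i^*,R_i^t\rangle\ge0$. For any other card, each zero-margin action has regret within $C\sqrt t$ of the largest one, so $\langle x_i^*,R_i^t\rangle\ge-C\sqrt t$.

Let $W_t$ be the sum of $\langle x_0^*,R_0^t\rangle$ over both players. Equation (15) gives
$$-C\varepsilon\sqrt t\le W_t\le C\varepsilon\log(et). \tag{16}$$

Let $e_t$ be the distance of the types $0$ from equilibrium, and fix a small constant $c_1>0$. If $e_t\le c_1$, all their regrets are positive, so $W_t\ge c(q_t+q_t')$. Consequently,
$$e_t>c_1\quad\text{whenever}\quad q_t+q_t'>C\varepsilon\log(et). \tag{17}$$

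The lower bound in (16) improves the bound on their negative regrets, and hence on the partial sums of $h$ and $h'$, to $CS_t$, where
$$S_t=q_t+q_t'+\varepsilon\sqrt t\le C\sqrt t .$$
Consider a window of $n$ iterations starting at $t$, with $n\ge C'S_{t+n}$ for a large constant $C'$. By (4), the average of the types $0$ over this window is within $c_1/2$ of equilibrium. If $e_t>c_1$, their strategies must travel at least $c_1/2$ during the window. Cauchy–Schwarz and Lemma 1(a) show that
$$\log(q_{t+n}q_{t+n}')-\log(q_tq_t')\ge c/n. \tag{18}$$

First use consecutive windows of length $\lceil C\sqrt t\rceil$, starting at a constant time. As long as $e_s>c_1$ at all earlier times, (18) gives $q_t+q_t'\ge c\,t^{c}$. For small $\varepsilon$, this implies the condition in (17). By induction, $e_t>c_1$ for all $1\le t\le N$.

By compactness and uniqueness, profiles this far from equilibrium have exploitability at least a constant in $\Gamma$. The cards change exploitability by at most $C\varepsilon$. This proves the first claim.

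Now suppose $q_t+q_t'\le\eta\sqrt t$ throughout $[\sqrt T,T]$. We may then use windows of length $\lceil C(\eta+\varepsilon)\sqrt t\rceil$. For large $T$, summing (18) gives
$$\log(q_Tq_T')\ge c(\eta+\varepsilon)^{-2}\log T-C .$$
For small $\eta$ and $\varepsilon$, this contradicts $q_Tq_T'\le CT$. Hence $q_t+q_t'>\eta\sqrt t$ for some $t\in[\sqrt T,T]$.

The duality gap of the uniform average is $t^{-1}\sum_ip_i\max_aR_i^t(a)$. Every summand is nonnegative, so the gap is at least $c/\sqrt t$. □

## References

[Anagnostides and Sandholm, 2024] I. Anagnostides and T. Sandholm. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.

[Bailey *et al.*, 2020] J. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In *COLT*, 2020.

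[Bowling *et al.*, 2015] M. Bowling, N. Burch, M. Johanson, and O. Tammelin. Heads-up limit hold'em poker is solved. *Science*, 347(6218):145–149, 2015.

[Burch *et al.*, 2019] N. Burch, M. Moravčík, and M. Schmid. Revisiting CFR⁺ and alternating updates. *Journal of Artificial Intelligence Research*, 64:429–443, 2019.

[Cai *et al.*, 2025] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. In *ICLR*, 2025.

[Farina *et al.*, 2023] G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, and H. Luo. Regret matching⁺: (In)stability and fast convergence in games. In *NeurIPS*, 2023.

[Goldman and Tucker, 1956] A. Goldman and A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[Harsanyi, 1973] J. Harsanyi. Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. *International Journal of Game Theory*, 2:1–23, 1973.

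[Hofbauer and Sandholm, 2002] J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 70(6):2265–2294, 2002.

[Nan *et al.*, 2026] T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta. AltGDA achieves global O(1/T) ergodic convergence in matrix games. arXiv:2609.32995, 2026.

[Nguyen *et al.*, 2026] A. D. Nguyen, I. Anagnostides, B. H. Zhang, and T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.

[Sullins and Kash, 2026] M. Sullins and I. Kash. IR-PRM⁺ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016, 2026.

[Tammelin *et al.*, 2015] O. Tammelin, N. Burch, M. Johanson, and M. Bowling. Solving heads-up limit Texas hold'em. In *IJCAI*, 2015.

[Vapnik, 1998] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[von Stengel, 1996] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.

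[Wibisono *et al.*, 2022] A. Wibisono, M. Tao, and G. Piliouras. Alternating mirror descent for constrained min-max games. In *NeurIPS*, 2022.

[Zhang *et al.*, 2025] B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025.

[Zinkevich *et al.*, 2007] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NIPS*, 2007.
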